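# HOW MUCH CAN CERTIFIED MASK UNLEARNING SAVE OVER RETRAINING? TIGHT RATES FOR A LEAST-SQUARES DECODER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Certified unlearning has been proposed as a way to correct segmentation models trained on coarse masks, in the expectation that its advantage over retraining grows with the model. We determine the best possible advantage for a least-squares decoder with one parameter in each of $d$ image cells. The operator reads at most $m$ training images. It must be $(\varepsilon,\delta)$-certified for every refinement that removes at most a $1/r$ fraction of each cell. For $\varepsilon\le1$, $\delta\le0.01$ and a sufficiently large training set, the minimax excess pixel loss is, up to absolute constants,
$$\frac1m\min\Big\{1,\ \frac{\sqrt d}{r},\ \frac{d}{r^2}\cdot\frac{\min\{d,\log(1+\varepsilon/\delta)\}}{\varepsilon}\Big\}.$$
The lower bound holds for every $m$. Attaining the middle term requires $m\gtrsim r\sqrt d+\log(2/(\varepsilon+\delta))$. Retraining on $m$ images has loss of order $1/m$, so the advantage *shrinks* with the decoder and is at most a constant once $d\ge r^2$. The lower bound allows any training algorithm, any noise distribution, and unlimited memory and computation. Two new operators match it. One has a loss bound independent of $\varepsilon$ and $\delta$, even for pure certificates with $\varepsilon$ exponentially small in $m$.

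## 1 INTRODUCTION

A coarse lesion mask labels nearby background as pathology, and a model trained on it can learn the ink marks or tubes found there. Anonymous (2027) treat the surplus pixels as a forget set and remove them by certified unlearning. They prove that the certificate controls spurious information relative to a fine-mask reference, and they give a one-shot operator that adds Gaussian noise and then fine-tunes. They note that the noise grows with the trainable dimension. They also predict that the cost advantage over retraining will increase with model size.

Mask refinement is an unusual deletion problem, because one request can change every training image a little. An operator that reads only a few images sees only a small part of the forget set, yet its output must resemble a model trained with all of that set removed.

We ask two questions. First, how many image reads can a certified operator save over retraining? Second, how much of the saving is lost when the certificate is tightened? We answer both for a least-squares decoder with $d$ cells, certified for all refinements of relative size at most $1/r$ per cell. Without a certificate, this decoder permits a saving of order $r^2$ in every dimension. With one, the saving passes through three regimes and then disappears.

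**Our Contributions.**

- **A lower bound for all certified operators.** We prove the rate displayed in the abstract as a lower bound, for $\varepsilon\le1$, $\delta\le0.01$ and large training sets. The learner may be designed together with the operator (Theorem 3.2).
- **Operators that attain it.** *Direct correction* needs noise variance of order $1/(\varepsilon m)$, up to dimension and logarithmic factors, where one-shot injection uses $1/\varepsilon^2$. Above a threshold on $m$, *rolling correction* removes the dependence on $(\varepsilon,\delta)$. Together with retraining, they match the lower bound with no logarithmic gap (Theorem 3.3).
- **A different reference does not move the threshold.** The one-shot operator is certified against a modified retraining procedure. We find the optimal rate for such certificates under analogous conditions. The advantage again ends at $d\asymp r^2$ (Corollary 3.4).

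## 2 THEORETICAL FORMULATION

### 2.1 Preliminaries

**Indistinguishability.** We write $P\approx_{\varepsilon,\delta}Q$ if $P(E)\le e^\varepsilon Q(E)+\delta$ and $Q(E)\le e^\varepsilon P(E)+\delta$ for all events $E$. Throughout, $\varepsilon\in[0,1]$ and $\delta\in[0,1/100]$. Norms are Euclidean. The constants $c,C$ and all constants in asymptotic notation are absolute.

**The Decoder.** Masks are subsets of an $H\times W$ grid with $H\ge4$. Let $d$ be a power of two dividing $W$, and split the grid into $d$ equal vertical strips, called *cells*. For a mask $Y$, let $f(Y)\in[0,1]^d$ list the foreground fraction of each cell.

A decoder $\theta\in\mathbb R^d$ predicts $\theta_j$ at every pixel of cell $j$. It is a linear head on frozen one-hot features. On masks $\mathbf Y=(Y_1,\dots,Y_N)$, its mean squared pixel loss is minimised at
$$\mu(\mathbf Y):=\frac1N\sum_{n=1}^N f(Y_n),$$
and its excess loss is $\|\theta-\mu(\mathbf Y)\|^2/d$.

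### 2.2 Refinement Requests and Their Cost

Let $r$ be a positive integer dividing $H$.

**Definition 2.1** (Request). A *request* is a pair $(\mathbf Z,\mathbf Y)$ of coarse and fine masks such that, for all $n$,
$$Y_n\subseteq Z_n,\qquad v_n:=f(Z_n)-f(Y_n)\in[0,1/r]^d .$$

The forget set consists of the pixels in $Z_n\setminus Y_n$. The largest distance between the coarse and fine least-squares decoders is
$$\Delta:=\sqrt d/r .$$
This is the discrepancy bound that the one-shot operator would use for this decoder.

A *learner* $\mathcal A$ is any randomised map from $N$ masks to a state. The state contains a decoder $\theta$ and may contain anything else. An *operator* $\mathcal U$ with *budget* $m$ receives a state, adaptively reads at most $m$ images, and returns a state. Reading image $n$ reveals both $Z_n$ and $Y_n$. The budget applies to every execution on every input state. Computation is free.

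### 2.3 Certification and Risk

**Definition 2.2** (Certification). The pair $(\mathcal A,\mathcal U)$ is *certified* if every request satisfies
$$\mathcal U(\mathcal A(\mathbf Z))\approx_{\varepsilon,\delta}\mathcal A(\mathbf Y).\tag{1}$$
It is *certified against a free reference* if (1) holds with some other learner $\mathcal B$, the same for all requests, on the right.

The first notion is Definition 2.1 of Anonymous (2027), applied to the whole state. The second includes the certificate in their Appendix C, whose reference retrains, adds noise and fine-tunes.

The *risk* of a pair is the worst expected excess loss of the unlearned decoder,
$$\sup_{(\mathbf Z,\mathbf Y)}\ \frac1d\,\mathbb E\big\|\theta\big(\mathcal U(\mathcal A(\mathbf Z))\big)-\mu(\mathbf Y)\big\|^2 .$$
Let $R_{\rm cert}(m)$ and $R_{\rm free}(m)$ be its infima over budget-$m$ pairs under the two notions.

Two baselines fix the scale. *Retraining* averages $f(Y_n)$ over $m$ independent uniform indices. It is exactly certified against itself and has risk at most $1/(4m)$. *Uncertified correction* starts from $\mu(\mathbf Z)$ and subtracts the average of $v_n$ over $m$ such indices. Its risk is at most $1/(4r^2m)$.

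*Remark 2.3* (Why a family of requests). Suppose the coarse masks are always one known function $\Phi(\mathbf Y)$ of the fine masks. Then every operator is exactly certified against the free reference $\mathcal B(\mathbf Y):=\mathcal U(\mathcal A(\Phi(\mathbf Y)))$, including the operator that does nothing. Definition 2.1 avoids this by letting the annotator's slack vary.

## 3 FROM CERTIFICATION TO A LIMIT ON THE SAVING

### 3.1 Defining the Rate

Set
$$\lambda:=\min\Big\{\frac d\varepsilon,\ \frac{\log(1+\varepsilon/\delta)}{\varepsilon}\Big\},\qquad \psi:=\min\{1,\ \Delta,\ \lambda\Delta^2\}.\tag{2}$$
At the boundary, $\lambda=d/\varepsilon$ if $\delta=0$, $\lambda=1/\delta$ if $\varepsilon=0$, and $\lambda=\infty$ if both vanish. In all cases $\lambda\ge1$.

### 3.2 Theoretical Analysis

Condition (1) concerns a single request. However, its right side is a valid input for another request. A certified operator can therefore imitate training, starting from much coarser masks.

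**Lemma 3.1** (Replay). *Let $(\mathcal A,\mathcal U)$ be certified, and let $(\mathbf Y^{\ell-1},\mathbf Y^{\ell})$ be requests for $\ell=1,\dots,t$. Apply $\mathcal U$ for these requests in order, starting from $\mathcal A(\mathbf Y^0)$. The final state is $(t\varepsilon,\ \delta te^{(t-1)\varepsilon})$-indistinguishable from $\mathcal A(\mathbf Y^t)$.*

We build random lesions whose boundaries vary in $d$ orthogonal modes. A margin that $t$ requests can remove hides variation of size about $t\Delta$ in any one mode. The replay learns that mode from only $tm$ reads, so its squared error there is of order at least $(t\Delta)^2/(tm)$. The fine-mask learner must resemble the replay whichever mode was hidden. It therefore has this error in *every* mode.

The image height limits $t$ to about $1/\Delta$, and the certificate limits it to about $\lambda$. A two-point test would reach only $t\approx1/(\varepsilon+\delta)$. To reach $\lambda$, we group the modes into blocks and hide a random direction within each block (proof in Appendix A.3).

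**Theorem 3.2** (Lower Bound). *In the setting of Section 2, for every $m\ge1$ and $N\ge Cm/\psi$,*
$$R_{\rm cert}(m)\ge c\,\psi/m .$$
*This remains true if only requests with connected masks are admitted, in which each $Z_n$ lies within the $\ell_\infty$ dilation of $Y_n$ by $H/r$ pixels.*

The hard requests thus lie inside the dilation $Y^{(r)}$ of Anonymous (2027). Taking $r=1$ also shows that no learner working from $m$ fine masks alone beats order $1/m$ when $N\ge Cm$.

### 3.3 Main Result: The Optimal Rate

The intermediate regime uses the budget condition
$$\varepsilon+\delta>0\quad\text{and}\quad m\ge C\Big(r\sqrt d+\log\frac{2}{\varepsilon+\delta}\Big).\tag{3}$$

**Theorem 3.3** (Optimal Risk of Certified Mask Unlearning). *In the setting of Section 2, let $N\ge Cm/\psi$. If $1/\lambda<\Delta<1$, assume also (3). Then*
$$R_{\rm cert}(m)=\Theta\Big(\frac1m\min\Big\{1,\ \frac{\sqrt d}{r},\ \frac{\lambda d}{r^2}\Big\}\Big).$$

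**Corollary 3.4** (Free Reference). *Let $\psi_0:=\min\{1,d/r^2\}$. If $N\ge Cm/\psi_0$, then $R_{\rm free}(m)\ge c\psi_0/m$. If $d\ge r^2$ or (3) holds, then $R_{\rm free}(m)\le C\psi_0/m$.*

The corollary's lower bound covers the one-shot operator whenever it is certified for all requests and its recovery stage reads at most $m$ images. This holds for any noise, rescaling or fine-tuning schedule.

## 4 OPTIMAL OPERATORS

**Direct correction.** The first operator corrects the decoder by an unbiased estimate. The remaining error has mean zero, so it changes the output density only to second order. A small amount of noise, added once at training time, hides it.

> **Algorithm 1** Direct correction
>
> **Learner:** return $\theta=\mu(\mathbf Z)+\xi$, with noise $\xi$ as in Proposition 4.1.
>
> **Operator:** draw independent uniform indices $n_1,\dots,n_m$ and return $\theta-\frac1m\sum_i v_{n_i}$.

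**Proposition 4.1.** *Let $\lambda<\infty$ and $m\ge1$. If the second term attains the minimum defining $\lambda$, take $\xi\sim\mathcal N(0,\sigma^2I_d)$ with $\sigma^2=4\lambda\Delta^2/m$. Otherwise, give $\xi$ density proportional to $\exp(-\sqrt{1+\|z\|^2/s^2})$ with $s^2=\Delta^2/(8m\varepsilon)$. Then Algorithm 1 is certified and has risk at most $5\lambda\Delta^2/m$.*

For comparison, Eq. (7) of Anonymous (2027) prescribes variance at least $2\Delta^2\log(1/\delta)/\varepsilon^2$ before recovery.

**Rolling correction.** The second operator keeps $J=\lceil1/\Delta\rceil$ small decoders of different ages. Each request retires the oldest, trains a new one and corrects the rest. Corrections are generated so that their error has a fixed law, whatever the request. The learner imitates this history by adding $i$ copies of that error to the decoder of age $i$.

Let $\nu(x)=\operatorname{sech}(x/2)/(2\pi)$, a symmetric density with variance $\pi^2$. Put $n_0=\lfloor m/2\rfloor$ and $n_1=\lfloor c_0m/(12Jd)\rfloor$, where $c_0$ is the constant of Lemma A.1. A *noise vector* has $d$ independent coordinates, each equal to $1/r$ times the average of $n_1$ independent draws from $\nu$. For a list $S$ of image indices, $\mu_S$ and $v_S$ denote the averages of $f$ and $v_n$ over $S$.

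> **Algorithm 2** Rolling correction
>
> **Learner:** independently for $i=0,\dots,J-1$, draw a list $S_i$ of $n_0$ independent uniform indices. Let $\theta_i$ be $\mu_{S_i}(\mathbf Z)$ plus $i$ independent noise vectors. The state is $(S_i,\theta_i)_{i<J}$ and the decoder is $\frac1J\sum_i\theta_i$.
>
> **Operator:**
> 1. For each $i\le J-2$ and cell $j$, use Lemma A.1 to draw $n_1$ samples from $\nu(\cdot-r(v_{S_i})_j)$, with at most $m/2$ reads in total.
> 2. Subtract $1/r$ times their average from coordinate $j$ of $\theta_i$.
> 3. Discard entry $J-1$ and move every other entry up one position.
> 4. Draw a fresh list $S_0$, read it, and set $\theta_0=\mu_{S_0}(\mathbf Y)$.

Step 1 needs only coins of bias $r(v_{S_i})_j$. One read supplies such a coin: choose $n$ uniformly from $S_i$ and return heads with probability $r(v_n)_j$.

**Proposition 4.2.** *If $\Delta<1$ and (3) holds, then Algorithm 2 has budget $m$, is certified, and has risk at most $C\Delta/m$.*

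Both propositions use only that each image contributes a vector in $[0,1]^d$ which a request lowers by at most $1/r$ per coordinate. They apply to the mean of any statistic with this property.

## 5 RESULTS

Since the risk scales as $1/m$, the ratio $1/\psi$ is, up to constants, the factor by which unlearning reduces the reads needed for a given loss.

**Table 1: The three regimes**, under the conditions of Theorem 3.3 and up to absolute constants.

| Regime | Optimal risk | Saving over retraining | Attained by |
|---|---|---|---|
| $\sqrt d\le r/\lambda$ | $\lambda d/(r^2m)$ | $r^2/(\lambda d)$ | Direct correction |
| $r/\lambda<\sqrt d<r$ | $\sqrt d/(rm)$ | $r/\sqrt d$ | Rolling correction |
| $\sqrt d\ge r$ | $1/m$ | $1$ | Retraining |

**Larger decoders save less.** At fixed $r,\varepsilon,\delta$, the factor $1/\psi$ is nonincreasing in $d$. For $d\ge r^2$, no certified operator improves on retraining by more than a constant, under either notion of certificate. Uncertified correction still saves a factor of order $r^2$.

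**Tightening the certificate is eventually free.** Once $\lambda\ge r/\sqrt d$, decreasing $\varepsilon$ or $\delta$ leaves the rate unchanged, provided (3) continues to hold. At $\varepsilon=10^{-3}$ and $\delta=10^{-5}$ we have $\lambda\ge1000$, so this already applies to every $r\le1000$.

**The choice of reference matters quadratically.** In the middle regime, the saving is $r/\sqrt d$ when the reference is the learner itself. It is $r^2/d$ when the reference is free.

## 6 RELATED WORK

**Limits of machine unlearning.** The closest work is Van Waerebeke et al. (2025). They bound the ratio of unlearning time to retraining time for strongly convex losses, and identify regimes where unlearning is trivial, efficient or no faster than retraining. Their operators are first-order methods that start at the exact optimum and sample retained data only. Ours may use any learner and see both versions of each sampled label.

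Huang & Canonne (2023) give tight bounds for operators without access to retained data. Regehr et al. (2026) study the optimal statistical risk, rather than the read cost, for smooth strongly convex losses. Xie et al. (2026) prove minimax estimation bounds given the forget set and a subsample of retained data. Radić et al. (2026) lower-bound the memorisation needed for forget-only unlearning. Our two certificates parallel the distinction of Neel et al. (2021) between perfect unlearning and unlearning with secret state. **For our decoder, we match upper and lower bounds jointly in the read budget, dimension, refinement size, $\varepsilon$ and $\delta$, with the learner unrestricted.**

**Techniques.** Building an instance through repeated updates is a standard reduction in dynamic algorithms, and Lemma 3.1 combines it with group privacy (Dwork & Roth, 2014). Our lower bound also draws on packing (Hardt & Talwar, 2010), on the use of group privacy to extract $\log(1/\delta)$ (Steinke & Ullman, 2016), and on Assouad's summation over orthogonal subproblems.

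Averaging models trained on subsamples appears in Bourtoule et al. (2021) and Neel et al. (2021). Correcting by sampled differences is the control-variate idea of Johnson & Zhang (2013). Our sampler combines two known Bernoulli factories: the Poisson construction for exponentials and the two-coin algorithm (Gonçalves et al., 2017). Gopi et al. (2022) and Chen et al. (2026) use rejection sampling with unbiased estimates for high-accuracy sampling. **We add a construction that hides one boundary mode behind deletions, and a state whose distribution is preserved by ageing.**

## 7 LIMITATIONS

The rates are worst-case results for one decoder family under squared pixel loss. They do not concern Dice, robust AUROC or spurious mutual information. Cost is measured in image reads. The lower bound needs a certificate covering varying annotation slack, and does not apply to one fixed dilation or box protocol. Its constants are too loose to predict particular experiments. In the middle regime, we leave open budgets below (3), including $\varepsilon=\delta=0$.

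## 8 CONCLUSION

For a $d$-cell least-squares decoder, under the conditions of Theorem 3.3, the best saving that certified mask unlearning offers over retraining is of order $\max\{1,r/\sqrt d,r^2/(\lambda d)\}$. Very small certificate parameters need not cost further accuracy. The dependence on dimension, however, is forced by the certificate, and no choice of operator removes it.

## AI USE STATEMENT

The results and text were produced by a generative AI model. The proofs have not been machine-checked.

## REPRODUCIBILITY STATEMENT

The paper contains no experiments. Section 2 specifies the model, and Appendix A contains all proofs.

## A PROOFS

### A.1 Preliminaries

The relation $\approx_{\varepsilon,\delta}$ is preserved by applying a common randomised map and by mixing over a common parameter. If $L=dP/dQ$, then $P\approx_{\varepsilon,\delta}Q$ is equivalent to
$$\mathbb E_Q(L-e^\varepsilon)_+\le\delta\quad\text{and}\quad\mathbb E_Q(1-e^\varepsilon L)_+\le\delta.\tag{4}$$
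We use the standard inequalities
$$\frac z{1+z}\le\log(1+z)\le\frac z{\sqrt{1+z}}\qquad(z\ge0).\tag{5}$$
By concavity, $\log(1+\varepsilon/\delta)\ge\varepsilon\log(1+1/\delta)\ge\varepsilon$. Hence $\lambda\ge1$.

### A.2 Proof for Lemma 3.1

*Proof.* Let $P_\ell$ be the law obtained by starting at $\mathcal A(\mathbf Y^\ell)$ and processing requests $\ell+1,\dots,t$. By (1) and post-processing, $P_{\ell-1}\approx_{\varepsilon,\delta}P_\ell$. Chaining these inequalities in either direction relates $P_0$ and $P_t$ with factor $e^{t\varepsilon}$ and additive term $\delta\sum_{\ell<t}e^{\ell\varepsilon}\le\delta te^{(t-1)\varepsilon}$. □

### A.3 Proof for Theorem 3.2

*Proof.* Fix a certified pair with budget $m$.

**Step 1: Parameters.** Let
$$t=\max\Big\{1,\Big\lfloor\frac{\min\{\lambda,1/\Delta\}}{100}\Big\rfloor\Big\},\qquad x=(t-1)\varepsilon,$$
and let $k$ be the smallest power of two with $k\ge\max\{1,100x\}$. If $x>0$, then $100x\le\lambda\varepsilon\le d$. Thus $k$ divides $d$, and
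$$100x\le k\le\max\{1,200x\}\le200t.\tag{6}$$
Set
$$a=\min\Big\{\frac1{16},\frac{t\Delta}2\Big\},\qquad b=\sqrt{\frac{k}{200tm}}\le1,\qquad\gamma=\frac1{4000}.$$
We claim that
$$\delta te^{4x}\le1/100.\tag{7}$$
This is immediate if $t=1$ or $\delta=0$. If $t\ge2$ and $\varepsilon=0$, it follows from $t\le1/(100\delta)$. In the remaining case, put $z=\varepsilon/\delta$. Then $x\le t\varepsilon\le\log(1+z)/100$, so (5) gives
$$\delta te^{4x}\le\frac{(1+z)^{1/25}\log(1+z)}{100z}\le\frac1{100}.$$

**Step 2: Random masks.** Let $h_1,\dots,h_{d/k}$ be the rows of a Hadamard matrix of order $d/k$. The subspaces $V_i=\mathbb R^k\otimes h_i$ decompose $\mathbb R^d$ orthogonally. Let $\Pi_i$ be the projection onto $V_i$.

For each $i$, independently draw $s_i$ uniformly from $\{\pm1\}^k$ and $\beta_i$ uniformly from $[b/2,b]$. Put $u_i=s_i\otimes h_i/\sqrt d$. This is a unit vector in $V_i$ with all entries $\pm1/\sqrt d$.

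Given $\omega=(s_i,\beta_i)_i$, let $X\in\mathbb R^d$ have density
$$\prod_i\big(1+\beta_i\,\chi(\langle X,u_i\rangle)\big),\qquad\chi(y):=\operatorname{sign}(y)\mathbf 1\{|y|\le1\},$$
with respect to the standard Gaussian law. The components $\Pi_iX$ are independent. Since $\chi$ is odd, each factor integrates to one and $\mathbb E\|X\|^2=d$.

Define $F(z)=\frac12+a\max\{-4,\min\{z,4\}\}$. It is nondecreasing and $a$-Lipschitz, with values in $[1/4,3/4]$. For $U\in[0,1)^d$, let $M(X,U)$ be the mask that fills cell $j$ from the bottom to height $\lfloor HF(X_j)+U_j\rfloor$. All heights lie in $\{1,\dots,H\}$, so the mask is connected. For uniform $U$, we have $\mathbb E_U f(M(X,U))_j=F(X_j)$.

Take $Y_n=M(X_n,U_n)$, with independent copies $X_n$ of $X$ and independent uniform $U_n$. Let $\bar\mu=\mathbb E[f(Y_1)\mid\omega]$. Then
$$\mathbb E\|\mu(\mathbf Y)-\bar\mu\|^2\le\frac d{4N}.\tag{8}$$

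In Steps 3–6, fix a block $i$ and the parameters of all other blocks. Drop the index from $s,\beta,u,\Pi$. A subscript $0$ refers to setting $\beta=0$, in which case the law of $X$ does not depend on $s$.

**Step 3: The bias moves the mean.** We have $\bar\mu=\bar\mu_0+\beta w_s$, where
$$(w_s)_j=\mathbb E_0[F(X_j)\chi(y)],\qquad y=\langle X,u\rangle .$$
Under $\mathbb P_0$, the variable $y$ is standard normal and independent of $X^\perp=X-yu$. Therefore
$$(w_s)_j=\mathbb E_0\Big[\frac{F(X_j^\perp+|y|u_j)-F(X_j^\perp-|y|u_j)}2\,\mathbf 1\{|y|\le1\}\Big].$$
For $|y|\le1$, the fraction lies between $0$ and $a|y|u_j$. It equals $a|y|u_j$ when $|X_j^\perp|\le3$.

Put $\alpha=a\,\mathbb E_0[|y|\mathbf 1\{|y|\le1\}]\ge0.3a$ and $p_j=\mathbb P_0(|X_j^\perp|>3)$. Then $|(w_s)_j-\alpha u_j|\le\alpha p_j/\sqrt d$. Markov's inequality gives $\sum_jp_j^2\le\sum_jp_j\le\mathbb E_0\|X^\perp\|^2/9\le d/9$. Hence
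$$\|w_s-\alpha u\|\le\alpha/3.\tag{9}$$

**Step 4: A fixed decoder is rarely accurate.** Let $E_{s,\beta}$ be the set of states whose decoder satisfies
$$\|\Pi(\theta-\bar\mu_0-\beta w_s)\|\le\gamma b\alpha.$$
Fix a state and put $z=\Pi(\theta-\bar\mu_0)$. If the state lies in $E_{s,\beta}$, then (9) and $b\le2\beta$ give
$$\|z-\beta\alpha u\|\le\beta\alpha(1/3+2\gamma)\le\beta\alpha/2 .$$
Thus $z\ne0$ and $\langle z/\|z\|,u\rangle\ge\sqrt3/2$. This inner product equals $\langle z',s\rangle/\sqrt k$ for a fixed unit vector $z'\in\mathbb R^k$. By Hoeffding's inequality, the condition has probability at most $e^{-3k/8}$ over $s$.

For each $s$, (9) gives $\|\Pi w_s\|\ge2\alpha/3$. The admissible values of $\beta$ therefore lie in an interval of length $3\gamma b$, which has probability at most $6\gamma$. Consequently, every law $Q$ on states that does not depend on $(s,\beta)$ satisfies
$$\mathbb E_{s,\beta}\,Q(E_{s,\beta})\le6\gamma e^{-3k/8}.\tag{10}$$

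**Step 5: Hiding the bias behind $t$ requests.** Let $y_n=\langle X_n,u\rangle$ and $y_n^\circ=y_n\mathbf 1\{|y_n|\le1\}$. With $\mathbf 1$ the all-ones vector, define
$$X_n^\ell=X_n+\Big(1-\frac\ell t\Big)\Big(\frac{\mathbf 1}{\sqrt d}-y_n^\circ u\Big),\qquad Y_n^\ell=M(X_n^\ell,U_n),\qquad 0\le\ell\le t.$$
Then $\mathbf Y^t=\mathbf Y$. Each entry of $X_n^{\ell-1}-X_n^\ell$ lies in $[0,2/(t\sqrt d)]$. Each step thus lowers every unrounded height by between $0$ and $2aH/(t\sqrt d)\le H/r$. Since $H/r$ is an integer, the same holds after rounding. So each $(\mathbf Y^{\ell-1},\mathbf Y^\ell)$ is a request of the restricted kind in the theorem.

Let $Q_{s,\beta}$ be the law of $\mathcal A(\mathbf Y)$, and let $P_{s,\beta}$ be the law of the replay from $\mathcal A(\mathbf Y^0)$. Both are averaged over the masks. Lemma 3.1 gives
$$Q_{s,\beta}\approx_{1+x,\ \delta'}P_{s,\beta},\qquad\delta':=\delta te^x.\tag{11}$$
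This also holds at $\beta=0$, where $Q_{s,0}=Q_0$ does not depend on $s$.

Consider the side information $\mathcal W=(X_n-y_n^\circ u,\ |y_n^\circ|,\ U_n)_{n\le N}$. Its law does not depend on $\beta$. Given $\mathcal W$, the signs of the nonzero $y_n^\circ$ are independent with mean $\beta$. Attach an unused independent sign with this law to every other image.

The masks $\mathbf Y^0$ are determined by $\mathcal W$. All masks of image $n$ are determined by $\mathcal W$ and its sign. The replay reads at most $tm$ images, so we may generate each sign when its image is first read. The output is then a function of $\mathcal W$, the algorithms' randomness, and $tm$ independent signs of mean $\beta$.

The likelihood ratio of these signs against unbiased ones has second moment $(1+\beta^2)^{tm}\le e^{k/200}$. By Cauchy–Schwarz, every event $E$ satisfies
$$P_{s,\beta}(E)\le e^{k/400}\sqrt{P_{s,0}(E)}.\tag{12}$$

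**Step 6: The learner errs in this block.** Apply (11), then (12), then (11) at $\beta=0$:
$$Q_{s,\beta}(E_{s,\beta})\le e^{1+x+k/400}\sqrt{e^{1+x}Q_0(E_{s,\beta})+\delta'}+\delta'.$$
Average over $(s,\beta)$. Jensen's inequality, subadditivity of the square root and (10) give
$$\mathbb E_{s,\beta}Q_{s,\beta}(E_{s,\beta})\le\sqrt{6\gamma}\,e^{\frac32+\frac{3x}2+\frac k{400}-\frac{3k}{16}}+e^{1+x+\frac k{400}}\sqrt{\delta'}+\delta'.$$
Since $x\le k/100$, the first term is at most $\sqrt{6\gamma}\,e^{3/2}<0.18$. By (6), $k/400\le1/400+x/2$. The second term is therefore at most $e^{1+1/400}\sqrt{\delta te^{4x}}<0.28$, by (7). The third is at most $0.01$. The sum is below $1/2$.

**Step 7: Summing over blocks.** Average over the parameters of the other blocks. For every $i$, the decoder of $\mathcal A(\mathbf Y)$ satisfies $\|\Pi_i(\theta-\bar\mu)\|>\gamma b\alpha$ with probability at least $1/2$.

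Let $\hat\theta$ be the unlearned decoder for the request $(\mathbf Y,\mathbf Y)$; any request ending at $\mathbf Y$ would serve. Apply (1) conditionally on $(\omega,\mathbf Y)$. The same event for $\hat\theta$ has probability at least $(1/2-\delta)/e>1/6$. Summing over the $d/k$ blocks yields
$$\frac1d\mathbb E\|\hat\theta-\bar\mu\|^2\ge\frac{\gamma^2b^2\alpha^2}{6k}=\frac{\gamma^2\alpha^2}{1200\,tm}\ge c_1\frac{a^2}{tm}\tag{13}$$
for an absolute $c_1>0$.

If $\Delta\ge1$, then $t=1$, $a=1/16$ and $\psi=1$. If $\Delta<1$, then $t\Delta\le1$, so $a\ge t\Delta/16$. Also $t\ge\min\{\lambda,1/\Delta\}/200$. In both cases $a^2/t\ge\psi/51200$.

Finally, $\|\hat\theta-\mu(\mathbf Y)\|^2\ge\frac12\|\hat\theta-\bar\mu\|^2-\|\mu(\mathbf Y)-\bar\mu\|^2$. By (8) and (13), the average excess loss is at least
$$\frac{c_1\psi}{102400\,m}-\frac1{4N}.$$
This is at least $c\psi/m$ when $N\ge Cm/\psi$. The worst case is at least the average. □

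### A.4 Proof for Proposition 4.1

*Proof.* Let $\bar v=\frac1N\sum_nv_n$ and $\rho=\bar v-\frac1m\sum_iv_{n_i}$. The operator returns $\mu(\mathbf Y)+\xi+\rho$, and the reference is $\mu(\mathbf Y)+\xi$. The vector $\rho$ is independent of $\xi$, and
$$\mathbb E\rho=0,\qquad\mathbb E\|\rho\|^2\le\frac{\Delta^2}{4m},\qquad\|v_n-v_{n'}\|\le\Delta .$$
Let $L$ be the density of $\xi+\rho$ relative to that of $\xi$.

**Gaussian noise.** Put $q=\Delta^2/(m\sigma^2)=1/(4\lambda)$. Then $q\le1/4$, and (5) gives $q\le(\varepsilon+\delta)/4$. At the point $\sigma z$,
$$L=\mathbb E_\rho\exp\Big(\frac{\langle\rho,z\rangle}\sigma-\frac{\|\rho\|^2}{2\sigma^2}\Big).$$
Jensen's inequality gives $L\ge e^{-q/8}$. Hence $(1-e^\varepsilon L)_+\le(q/8-\varepsilon)_+\le\delta$.

For the other direction, let $v,v'$ be independent uniform draws from $v_1,\dots,v_N$. Use Jensen's inequality, then symmetry with $\cosh y\le e^{y^2/2}$, then Jensen's inequality again:
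$$L\le\Big(\mathbb E\,e^{\langle v'-v,z\rangle/(m\sigma)}\Big)^m\le\Big(\mathbb E\,e^{\langle v'-v,z\rangle^2/(2m^2\sigma^2)}\Big)^m\le\mathbb E\,e^{\langle v'-v,z\rangle^2/(2m\sigma^2)}.$$
For standard normal $z$ and fixed $v,v'$, the inner product is centred Gaussian with variance at most $\Delta^2$. By convexity, with $G\sim\mathcal N(0,1)$,
$$\mathbb E(L-e^\varepsilon)_+\le\mathbb E\big(e^{qG^2/2}-e^\varepsilon\big)_+ .$$
Now $(e^y-e^\varepsilon)_+\le ye^y\mathbf 1\{y>\varepsilon\}$. At $y=qG^2/2$ we have $e^y\le e^{G^2/8}$ and $\mathbf 1\{y>\varepsilon\}\le e^{G^2/8-\varepsilon/(4q)}$. Since $\mathbb E[G^2e^{G^2/4}]=2\sqrt2$,
$$\mathbb E(L-e^\varepsilon)_+\le\sqrt2\,q\,e^{-\varepsilon\lambda}=\sqrt2\,q\,\frac\delta{\varepsilon+\delta}\le\delta .$$
This proves (4). The risk is at most $\sigma^2+\Delta^2/(4md)\le5\lambda\Delta^2/m$.

**Radial noise.** Here $\lambda=d/\varepsilon$. The function $V(z)=\sqrt{1+\|z\|^2/s^2}$ satisfies $\|\nabla V\|\le1/s$ and $0\preceq\nabla^2V\preceq I/s^2$. Thus
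$$\langle\nabla V(z),\rho\rangle-\frac{\|\rho\|^2}{2s^2}\le V(z)-V(z-\rho)\le\langle\nabla V(z),\rho\rangle .$$
We have $L(z)=\mathbb E_\rho e^{V(z)-V(z-\rho)}$. Jensen's inequality on the left and Hoeffding's lemma on the right give $|\log L|\le\Delta^2/(8ms^2)=\varepsilon$. The pair is therefore $(\varepsilon,0)$-certified.

Since $\|z\|/s\le V(z)\le1+\|z\|/s$, the density of $\xi$ is at most $e$ times the probability density proportional to $e^{-\|z\|/s}$. Under the latter, the norm has a Gamma law with shape $d$ and scale $s$. So $\mathbb E\|\xi\|^2/d\le e(d+1)s^2\le\lambda\Delta^2/m$. Adding $\mathbb E\|\rho\|^2/d$ proves the risk bound. □

### A.5 Proof for Proposition 4.2

**Lemma A.1** (Fixed-Law Noise from Coins). *There is an absolute $c_0>0$ with the following property. Suppose we can toss coins of unknown biases $p_1,\dots,p_K\in[0,1]$, where $K\le c_0m/12$. With at most $m/2$ tosses, we can produce a vector whose density relative to $\prod_i\nu(x_i-p_i)$ lies in $[1-\eta,1+\eta]$, where $\eta=e^{-c_0m/4}$.*

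*Proof.* First consider one coin of bias $p$, with no limit on tosses. Propose $x\sim\nu(\cdot-1)$ and accept with probability
$$\frac{1+e^{x-1}}{1+e^{x-p}}=\frac1{1+wq},\qquad w:=\frac{e^x}{1+e^{x-1}}\le e,\qquad q:=e^{-p}-e^{-1}.\tag{14}$$
This probability lies in $[1/e,1]$ and is proportional, as a function of $x$, to $\nu(x-p)/\nu(x-1)$. Repeating until acceptance therefore gives an exact sample from $\nu(\cdot-p)$.

To simulate a coin of bias $q$, toss the given coin a Poisson$(1)$ number of times. Report success if there was at least one toss and all were tails. To realise (14), repeat the following loop. With probability $1/(1+w)$, accept. Otherwise toss the $q$-coin, and reject if it succeeds. The loop accepts with probability $1/(1+wq)$.

Let $T_1$ be the number of tosses spent on one proposal. Uniformly in $x$ and $p$, it is stochastically dominated by a sum of independent Poisson$(1)$ variables whose number is independent and geometric with success probability $1/(1+e)$. We can thus fix $c_0>0$ with $\mathbb E[e^{c_0T_1}\mid x]\le7/6$. Acceptance has probability at least $1/3$, so $\mathbb E[e^{c_0T_1};\text{reject}]\le5/6$.

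Let $T$ be the total number of tosses. Summing over the number of rejections gives
$$\mathbb E[e^{c_0T};\ \text{output}\in dx]\le7\,\nu(x-1)\,dx\le12\,\nu(x-p)\,dx.\tag{15}$$
The last step uses $\nu(x-1)\le\sqrt e\,\nu(x-p)$, which follows from $|(\log\nu)'|\le1/2$.

Now run the $K$ samplers independently, and write $\Lambda=\prod_i\nu(x_i-p_i)$. By (15) and Markov's inequality, runs using more than $m/2$ tosses contribute at most $12^Ke^{-c_0m/2}\Lambda$ to the output density. Abort such runs before they exceed the limit, and output $K$ fresh draws from $\nu(\cdot-1)$. These draws have density at most $e^{K/2}\Lambda$. Both the removed and the added density are at most
$$(12\sqrt e)^Ke^{-c_0m/2}\Lambda\le e^{3K-c_0m/2}\Lambda\le\eta\Lambda.\qquad\square$$

*Proof of Proposition 4.2.* Since $\Delta<1$, we have $1/\Delta\le J\le2/\Delta$ and $Jd\le2r\sqrt d$. For large enough $C$, condition (3) gives
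$$n_0\ge m/3,\qquad n_1\ge\frac{c_0m}{24Jd},\qquad\eta\le\frac{\varepsilon+\delta}4<\frac12 .$$
Step 1 of Algorithm 2 needs $(J-1)dn_1\le c_0m/12$ samples, so Lemma A.1 applies. Steps 1 and 4 each use at most $m/2$ reads.

Suppose first that the samples in Step 1 have exactly their target law. Conditionally on the input state, the vector subtracted from $\theta_i$ is then $v_{S_i}$ plus a fresh noise vector. We have $\mu_{S_i}(\mathbf Z)-v_{S_i}=\mu_{S_i}(\mathbf Y)$, and noise vectors are symmetric. The entry moved to position $i+1$ thus consists of a uniform list and its fine-mask mean plus $i+1$ independent noise vectors. The entries remain independent, and Step 4 supplies position $0$. The output has exactly the law of $\mathcal A(\mathbf Y)$.

Lemma A.1 holds conditionally on every input state. The actual output law therefore lies between $1-\eta$ and $1+\eta$ times that of $\mathcal A(\mathbf Y)$. This gives both a $(2\eta,0)$-certificate and a $(0,\eta)$-certificate. Since $\max\{\varepsilon,\delta\}\ge2\eta$, (1) follows.

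The decoder of $\mathcal A(\mathbf Y)$ is unbiased for $\mu(\mathbf Y)$. Its variance per coordinate is at most
$$\frac1{4Jn_0}+\frac1{J^2}\cdot\frac{J(J-1)}2\cdot\frac{\pi^2}{r^2n_1}\le\frac{3\Delta}{4m}+\frac{12\pi^2J\Delta^2}{c_0m}=\mathcal O(\Delta/m).$$
The risk of the actual output is at most $1+\eta$ times this. □

### A.6 Proofs for Theorem 3.3 and Corollary 3.4

*Proof of Theorem 3.3.* Theorem 3.2 is the lower bound. For the upper bound, use retraining if $\Delta\ge1$, Proposition 4.2 if $1/\lambda<\Delta<1$, and Proposition 4.1 if $\Delta\le1/\lambda$. In these cases $\psi$ equals $1$, $\Delta$ and $\lambda\Delta^2$, respectively. □

*Proof of Corollary 3.4.* For the lower bound, repeat Appendix A.3 with $t=1$, so that $x=0$ and $k=1$. Let $Q_{s,\beta}$ be the law of $\mathcal B(\mathbf Y)$. Relation (11) is now the certificate for a single request, so Lemma 3.1 is not needed. Step 7 transfers the error from $\mathcal B(\mathbf Y)$ to the unlearned decoder as before. Thus (13) holds with $a\ge\min\{1,\Delta\}/16$, and (8) gives the claim.

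For the upper bound, use retraining if $\Delta\ge1$. Otherwise $d<r\sqrt d$, so (3) gives $n_1:=\lfloor c_0m/(12d)\rfloor\ge c_0m/(24d)$. Let $\mathcal A(\mathbf Z)=\mu(\mathbf Z)$, and let $\mathcal B(\mathbf Y)$ be $\mu(\mathbf Y)$ plus one noise vector with this $n_1$. The operator performs Steps 1 and 2 of Algorithm 2 on the single list $S=(1,\dots,N)$. As in Appendix A.5, Lemma A.1 gives the certificate. The risk is at most $(1+\eta)\pi^2/(r^2n_1)=\mathcal O(d/(r^2m))$. □
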